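# Marks or Coins: The Overhead of Face-to-Face Collaborative Exploration of Trees with Low Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative tree exploration, $k$ robots must visit all $n$ nodes of an unknown tree of depth $D$ and return to its root. The *overhead* is the number of rounds used beyond $2n/k$. Cosson, Massoulié and Viennot obtained an overhead of $O(D^2\log k)$, even for robots that only talk to a planner at the root and leave simple marks at the nodes. We show that deterministic robots cannot do without the marks.

Suppose that robots communicate only when they stand on the same node, and cannot mark nodes. For every fixed $k\ge3$ and $\varepsilon>0$ and all large $n$, every deterministic algorithm has overhead at least $n^{1/2-\varepsilon}$ on some binary tree with at most $n$ nodes and depth polylogarithmic in $n$. The exponent $1/2$ is optimal. Already at depth $8$ the overhead is $\Omega_k(n^{1/3})$, so no deterministic guarantee $2n/k+f(k,D)$ exists. In contrast, two robots achieve overhead $D$. For any $k$, a randomized algorithm that is given the bound $n$ achieves expected overhead $O(k^2D^2\log^5n)$.

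## 1 Introduction

**Problem setting.** We study the exploration problem of Fraigniaud, Gasieniec, Kowalski and Pelc [10]. A team of $k$ robots starts at the root of an unknown tree $T$ and moves in synchronous rounds. It must visit every node and come back. Each edge is traversed at least twice, so it is natural to measure the *overhead*, the runtime minus $2|T|/k$ [1].

The Breadth-First Depth-Next algorithm (BFDN) of Cosson, Massoulié and Viennot [6] has overhead $O(D^2\log k)$. Section 4.1 of [6] keeps this guarantee with very little communication. Robots report to a planner at the root, and each node records which of its ports have been taken and which are finished.

A remark closing that section replaces the planner and the records by stationary robots. This gives an algorithm for the *face-to-face* (or *local*) model, in which robots communicate only when they meet and nodes store nothing. However, the leading term grows from $2n/k$ to $4n/(k-1)$. We ask how much of this loss can be avoided.

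**Main results.** For a fixed number of robots, we prove the following bounds on the face-to-face overhead, over trees with at most $n$ nodes and at most $\Delta$ children per node.

| Robots | Trees | Overhead | Reference |
|---|---|---|---|
| $k\ge3$, deterministic | binary, depth $(\log n)^{O_\varepsilon(1)}$ | at least $n^{1/2-\varepsilon}$ | Theorem 1 |
| $k\ge3$, deterministic | depth at most $8$ | $\Omega(n^{1/3}/k^2)$ | Theorem 7 |
| $k=2$, deterministic | all | at most $D$ | Proposition 8 |
| any $k$, deterministic | all | $O(D\log\Delta\sqrt{n/k}+D^2\log^2\Delta)$ | Theorem 9 |
| any $k$, randomized, given $n$ | all | $O(k^2D^2\log^5n)$ in expectation | Theorem 10 |

Thus the leading term $2n/k$ can be restored on trees of polylogarithmic depth, but the deterministic overhead then has exponent exactly $1/2$ for $k\ge3$. Marks or random coins make it polylogarithmic. The lower bounds hold even with unbounded memory and a planner at the root.

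The proof of Theorem 1 isolates one robot in a subtree and removes all other work, so that its teammates have to help. They do not know how far it has advanced, and must intercept it whatever its delay. We represent the possible delays by *ghosts* that walk along a depth-first tour. A single helper catches every ghost by walking the tour backwards. The core of the proof is a two-player game showing that two or more helpers cannot share this task efficiently.

**Useful context and related works.** With unrestricted communication, the overhead was made linear in $D$ in [2] and reduced to $O(kD)$ in [3]. It is now known to be $O(D\log^2k)$ [5]. With a whiteboard at every node it is $O(2^kD)$ [4]. All these bounds are independent of $n$. The lower bounds of [8, 9] hold with unrestricted communication, so they cannot give an overhead that grows with $n$ for fixed $k$ and $D$.

Without any communication, the competitive ratio is $\Omega(k)$ [10]. The face-to-face model was studied in [7], with upper and lower bounds for teams larger than the tree. The adaptations to local communication in [6] and [4, Appendix D.2.1] devote a robot to communication, so their overhead guarantees are linear in $n$. We know of no earlier lower bound on the face-to-face overhead that grows with $n$ for fixed $k$ and $D$.

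Cosson and Massoulié [4] conjecture that randomness is not a key resource in collective exploration. Their conjecture arises in the centralized and whiteboard models, which our results do not address. For the face-to-face overhead, randomness yields an exponential improvement.

Deleting the unseen part of a tree is a standard adversarial device [8, 9]. Our algorithms take from BFDN the idea of redistributing work one depth at a time. The randomized one estimates the remaining work by sampling, in the spirit of Knuth [11].

**Structure of paper.** Section 2 proves the main lower bound, up to one lemma. Section 3 derives that lemma from the game. Section 4 treats constant depth and two robots. Section 5 gives the algorithms.

**Notations.** We write $T(v)$ for the subtree rooted at $v$ and $|T|$ for the number of nodes. A *binary* tree has at most two children per node. A *depth-first tour* of $T$ is a closed walk from the root that traverses each edge once in each direction. It is a sequence of $2|T|-1$ nodes. Round $t$ leads from time $t-1$ to time $t$. Logarithms are natural unless a base is shown, and $k,\Delta\ge2$ throughout.

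## 2 A lower bound for face-to-face exploration

**Theorem 1.** *Fix $k\ge3$ and $\varepsilon>0$. There is a constant $c$ such that, for all large $n$, every deterministic face-to-face algorithm for $k$ robots has overhead at least $n^{1/2-\varepsilon}$ on some binary tree with at most $n$ nodes and depth at most $(\log n)^c$. This holds even if the algorithm is given these bounds and has a planner at the root.*

**Face-to-face algorithm.** The children of each node are numbered, and a node is named by the sequence of numbers leading to it. Robots have distinct indices, a common clock and unbounded memory. At each time, a robot sees the number of children of its node and reads the memories of the robots on that node. It then makes a *move*: it traverses an edge or stays in place. A *planner* is an additional, motionless agent at the root. Exploration is *complete* when all nodes have been visited and all robots are at the root.

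**Partially explored tree.** A node is *known* if it is the root or its parent has been visited. It is *fresh* if it is known but unvisited. A node, or its subtree, is *open* if that subtree contains an unvisited node. To *trim* a part of the tree is to turn its fresh nodes into leaves. Trimming does not change the run up to the current time.

**Wasted moves.** Consider the edge above a node $v$. Its first downward traversal is *useful*. So is its first upward traversal that starts when $v$ is no longer open. Ties are broken by robot index. All other moves are *wasted*. At completion,

$$k\cdot\text{runtime}=2(|T|-1)+\#\{\text{wasted moves}\}.\tag{1}$$

We use three facts about trees of depth at most $D$ with at most $\Delta$ children per node.

* **(F1)** After $w$ wasted moves, at most $w+kD+1$ nodes are both visited and open. Indeed, such a node is an ancestor of a robot's position, or was left upwards while open.
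* **(F2)** During a period without wasted moves, a robot that enters a fresh node $v$ is the only one to enter $T(v)$, and it follows a depth-first tour of $T(v)$.
* **(F3)** Suppose that every unvisited node of a set $R$ is a fresh leaf. From then on, among consecutive useful moves of one robot, at most $3\Delta D$ end in $R$. Indeed, the robot climbs at most $D$ edges and makes at most $\Delta D$ excursions into fresh children, each with at most two moves ending in $R$. Hence a period with $w$ wasted moves has at most $3\Delta D(w+k)$ useful moves ending in $R$.

### 2.1 Hiding one robot

Fix integers $\Delta,D,W,L,H$ with

$$W\ge kD,\qquad L\ge4\Delta D,\qquad \Delta^H>2k(W+1)L,\qquad D\ge2H.\tag{2}$$

All trees considered have depth at most $D$ and at most $\Delta$ children per node. Let $B$ be the complete $\Delta$-ary tree of height $H$. Both lower bounds are proved by refuting the following assumption on a deterministic algorithm.

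> **(A)** The overhead is less than $(W-1)/k$ on every tree with at most $10kWL$ nodes.

**Claim 1.** *On a tree of any size, if $t\le2(W+1)L$ and exploration is not complete before time $t$, then at most $W$ moves are wasted up to time $t$.*

*Proof.* Otherwise, trim the tree at the first time when more than $W$ moves have been wasted. By (F1), the resulting tree has at most $1+kt+\Delta(W+k+kD+1)\le10kWL$ nodes. By (1), the overhead on it is at least $(W-1)/k$. ∎

A *job* is a tree of depth at most $D-H$. The next lemma finds a robot, the *owner*, that is ready to explore any job without interruption. The other $k-1$ robots are the *helpers*.

**Lemma 2.** *There are a robot, a node $x$ of depth $H$, and a time at most $(2W+1)L$, which we rename $0$, with the following property. For each $s\in[0,L]$ there is a tree $T_s$ with leaf $x$ such that, whatever job $X$ is attached at $x$:*

1. *The moves up to time $0$ do not depend on $s$ or $X$. The owner makes the first visit to $x$, alone, at time $0$.*
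2. *Until time $L$, and as long as it meets nobody, the owner follows a depth-first tour $\pi_X$ of $X$, up to the end of that tour. Each of its choices depends only on the part of $X$ that it has visited.*
3. *Let $\mathcal R_s(X)$ be the run in which the owner is deleted at time $0$. In this run no helper enters $X$ up to time $s$, and at time $s$ every unvisited node outside $X$ is a fresh leaf.*

*Proof.* Call the leaves of $B$ *slots*, and consider all trees obtained by attaching a job to each slot. By (2), none is explored by time $2(W+1)L$. Choose such a tree and an integer $i\le W+1$ so that at least $i$ moves are wasted by time $2iL$, with $i$ as large as possible. Claim 1 gives $i\le W$.

At time $2iL$, trim the jobs of the visited slots. By maximality of $i$, no move is wasted in the next $2L$ rounds, whichever jobs are attached to the unvisited slots. By (F3), a robot enters a fresh node of $B$ within $3\Delta D+1$ rounds. By (F2), it then descends to an unvisited slot. This takes at most $L$ rounds in all.

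Let $x$ be the first unvisited slot entered after time $2iL$, breaking ties arbitrarily. Let the owner be the robot that enters it, and call this time $0$. Make all other previously unvisited slots leaves. Item 1 holds, and item 2 follows from (F2).

For $X=B$, the owner stays in $X$ until time $L$ and no helper enters $X$. So the helpers behave as if the owner had been deleted. Since they do not enter $X$, their run without the owner is the same for every job. Trimming everything outside $X$ at time $s$ defines $T_s$. ∎

We call $\mathcal R_s(X)$ a *shadow run*. Words such as "visited" and "wasted", applied to a shadow run, ignore what the owner would have done after time $0$. Claim 1 applies to real runs up to the renamed time $L$.

**Lemma 3.** *Let $X$ be a job of depth at most $D-2H$, and let $2|X|\le s\le t\le L$. Suppose that $X$ is open at time $t$ in $\mathcal R_s(X)$. Then the following hold in that run at time $t$.*

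*(a) Let $z$ be an unvisited leaf of $X$, and let $Z$ be the set of nodes whose subtree $\pi_X$ completes before reaching $z$. At most $W$ moves have been wasted or have ended in $Z$.*

*(b) No two disjoint open subtrees of $X$ both have more than $W$ visited nodes.*

*(c) $t\le s+|X|+4\Delta DW$.*

*Proof.* Attach $B$ at $z$ and consider the real run. The owner reaches $z$ before time $s$, and stays in $B$ until time $L$ without finishing it. No helper enters $X$ by time $s$ or reaches $z$ by time $t$. So the helpers follow the shadow run.

The owner has made both useful traversals of every edge incident to $Z$. Hence every helper move that starts or ends in $Z$ is wasted in the real run. Any other move wasted in the shadow run is also wasted in the real run. Indeed, a node outside $Z$ that a helper visits is either an ancestor of $z$, hence open, or has a subtree untouched by the owner since time $0$. Claim 1 gives (a).

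For (b), apply (a) to an unvisited leaf of the subtree that $\pi_X$ enters second.

For (c), count the at least $2(t-s)$ helper moves after time $s$. At most $W$ are wasted, and at most $2|X|$ are useful and end in $X$. By (F3), at most $3\Delta D(W+k)$ are useful and end outside $X$. ∎

### 2.2 Hidden delays and proof of Theorem 1

We may assume $\varepsilon\le1/10$. Let $W$ be large and set

$$\Delta=2,\qquad N=\lceil W^{1+5\varepsilon}\rceil,\qquad L=30N,\qquad D_0=\lceil(\log W)^{\lceil2/\varepsilon\rceil+1}\rceil .$$

Let $H=O(\log W)$ be the least integer with $2^H>2k(W+1)L$, and let $D=D_0+H^2+3H+1$. Then (2) holds and $8DW\le N$. Let $B'$ be a complete binary tree with between $2W$ and $4W$ leaves.

The owner could try to make itself easy to find by letting its route depend on the clock. The next lemma rules this out for a suitably hidden delay.

**Lemma 4.** *Let $X$ be a job with $|X|\le2N$ and depth at most $D_0+1$, and let $z$ be a leaf of $X$. There is a depth-first tour $\pi$ of $X$ with the following property. For every even $\theta\in[2N,10N]$, one can attach a tree $Y_\theta$ at $z$ so that the owner's tour of the resulting job is $\pi$, with a detour of $\theta$ rounds in $Y_\theta$.*

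*Proof.* Call a node $v$ with two children *late* if the owner first visits it after $z$. This does not depend on what is attached at $z$.

For a late node $v$, replace the subtrees of both its children by copies of $B'$. Attach at $z$ a tree $Y$ with at most $5N+1$ nodes and height at most $H^2+H$. The resulting job has at most $8N$ nodes and depth at most $D-2H$. The *test run of $v$* is its shadow run with $s=16N$, stopped as soon as one of the two copies has more than $W$ visited nodes.

Both copies remain open throughout the test run. By Lemma 3(c), it stops before time $L$. By Lemma 3(a), it visits at most $W$ nodes of $Y$.

We now build $Y$ with a leaf $y$ that no test run visits. Start with the single node $y=z$, and attach $B'$ at $y$. Test runs that did not visit $y$ are unchanged. Each of the others visits at most half of the new leaves. So some new leaf is visited by at most half as many test runs as $y$ was, and we make it the new $y$.

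There are fewer than $2^H$ test runs, so after $H$ steps none visits $y$. At this point $|Y|\le8WH\le N$. Obtain $Y_\theta$ by attaching at $y$ a balanced binary tree that brings the size to $\theta/2+1$. The test runs do not depend on $\theta$.

Let $v$ be late, and let $a$ be a child of $v$ whose copy has more than $W$ visited nodes when the test run stops. Apply Lemma 3(a) to an unvisited leaf of the other copy. It shows that, for every $\theta$, the owner enters $a$ second. The owner makes this choice before seeing either child, so it makes the same choice when the original subtrees are restored.

At all other nodes with two children, the choice is made before $z$ is reached. Thus none of the choices depends on $\theta$, and together they determine $\pi$. ∎

**Ghosts.** Let $\pi$ be a depth-first tour of a binary tree, indexed by consecutive integers. A *ghost* is an even integer $\theta$. At time $t$ it has *index* $t-\theta$, and it stands at $\pi(t-\theta)$ if this is defined. A move in round $t$ *catches* the ghosts that stand at its endpoint at time $t$. A node occurs at most three times in $\pi$, so a move catches at most three ghosts.

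The following lemma is proved in Section 3.

**Lemma 5.** *There are a job $X$, with $|X|\le2N$ and depth at most $D_0+1$, and an interval of rounds $I=(6N,t_1]$ with $t_1\le9N$, for which the following hold in $\mathcal R_{6N}(X)$.*

1. *The two subtrees below $x$ are a copy of $B'$, which the owner enters first, and a tree $J$ with $|J|\ge W^{1+\varepsilon}$. Every node of $J$ is known at time $t_1$.*
2. *Up to time $t_1$, at most $W$ moves are wasted or end in $B'$. Only $O(DW)$ moves of $I$ end outside $J$.*
3. *For every depth-first tour of $X$, at least $W^{1+\varepsilon}/2$ ghosts are in $J$ at some time of $I$ and are caught by no move of $I$.*

*Proof of Theorem 1.* Assume (A), and take $X$ from Lemma 5. Choose a leaf $z$ of $B'$ that the helpers have not visited by time $t_1$. Let $\pi$, indexed from $0$, be the tour given by Lemma 4.

Put $\Lambda=\lceil W^{1+\varepsilon/2}\rceil$. Both $|J|$ and $|I|\ge(|J|-1)/(2k)$ exceed $\Lambda$. So at most $2\Lambda$ ghosts are in $J$ at some, but fewer than $\Lambda$, times of $I$. By item 3, there is an uncaught ghost $\theta$ that is in $J$ at $\Lambda$ or more times of $I$. Let $t^*$ be the last of these times. The indices of $\pi$ lie in $[0,4N]$, so $\theta\in[2N,9N]$.

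Attach $Y_\theta$ at $z$ and consider the real run on $T_{6N}$ with this job. No helper enters the job up to time $6N$. From then until $t^*$, the owner is either in $Y_\theta$, which the helpers do not enter, or at the position of the ghost. So it meets nobody up to time $t^*$, and the helpers follow the shadow run. There are two cases.

* If $t^*<t_1$, the owner has visited all of $J$. The helpers have had at least $\Lambda$ rounds of $I$. By item 2, at least $2\Lambda-O(DW)\ge\Lambda$ of their moves are useful in the shadow run and end in $J$. So they have visited at least $\Lambda/3$ nodes of $J$.
* If $t^*=t_1$, the owner has visited at least $\Lambda/3$ nodes of $J$. By item 1 and (F1), the helpers have visited all but $O(W)$ nodes of $J$.

In both cases more than $W$ edges have been traversed downwards twice. The owner has been away from the root since time $0$, so exploration is not complete. This contradicts Claim 1, and (A) is false.

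Finally, take $W=\lfloor n^{1/(2+6\varepsilon)}\rfloor$. For large $n$ we have $10kWL\le n$ and $(W-1)/k\ge n^{1/2-2\varepsilon}$. Replacing $\varepsilon$ by $\varepsilon/2$ gives the theorem. ∎

## 3 A 2-player game with ghosts

We keep the parameters of Section 2.2.

**Game description.** The player moves $k-1\ge2$ helpers in a binary tree of depth at most $D$. The adversary builds the subtree $J$ below a fresh node $v_0$. When a node of $J$ is first visited, the adversary gives it zero or two children. The player must obey one rule:

> No two disjoint open subtrees of $J$ ever both have more than $W$ visited nodes.

The adversary ends the game by trimming $J$. Only then does the player choose a depth-first tour $\pi$ of $J$ and its indexing.

**Goal of the game.** For a node $v$ of $J$ and an interval of rounds $I$, call a ghost *relevant* if it is in $T(v)$ at some time of $I$. Define:

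* $g(v,I)$, the number of relevant ghosts caught by no move of $I$ that ends in $T(v)$;
* $\ell(v,I)$, the number of moves of $I$ that end outside $T(v)$, plus $kD$ times the number of wasted moves of $I$.

The adversary wants $g(v_0,I)+\ell(v_0,I)$ to be large when $I$ is the whole game, while keeping $J$ small and shallow.

**Strategy of the adversary.** The idea is to offer two subtrees and wait until the rule forces the helpers to abandon one. Ghosts then accumulate in the abandoned part. Repeating this at several scales accounts for helpers that work far from one another.

Let $\gamma\ge6k$ be a constant depending only on $k$, fixed in Claim 5. Put $C=W^\varepsilon$ and $K=\lceil\gamma^{2/\varepsilon}\rceil$. Let $r=O(\log W)$ be the least integer with $K^r\ge W^{1+3\varepsilon}$. For large $W$ we have $K^r\le W^2$, and hence $\gamma^r\le W^\varepsilon$.

The *size* of a region is its current number of known nodes. It grows by at most $2k$ per round.

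A *process of level $j$* starts at a fresh node $v=v_1$. For $i=1,2,\dots$ it does one of the following.

*Tail.* If the size of $T(v)$ is at least $K^j$, call this size $m(v)$. Make $v_i$ the root of a complete binary tree of height $\lceil2\log_2W\rceil$, the *tail*, and take no further action. A process of level $0$ has $m(v)=1$ and is *ripe* at once. Any other process becomes ripe $2m(v)$ rounds after its tail begins.

*Duel.* Otherwise, give $v_i$ two children when it is visited, and start a process of level $j-1$ at each. The duel ends as soon as one child $a$ satisfies the following conditions, where $b$ is the size of $T(v_i)\setminus T(a)$:

* **(D1)** the process at $a$ is ripe;
* **(D2)** the size of $T(a)$ is at least $Cb$;
* **(D3)** in the last $2b$ rounds, at most $b/100$ useful moves ended in $T(v_i)\setminus T(a)$.

Call $a$ the *winner*. Choose as $v_{i+1}$ any fresh node in the subtree of the other child. Stop all lower-level processes in $T(v_i)$, and make all other fresh nodes of $T(v_i)$ leaves. Decisions about a node become binding only when it is visited, so $v_{i+1}$ can be any fresh node. If nested duels end simultaneously, the outermost takes precedence.

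The adversary runs a process of level $r$ at $v_0$, and ends the game when it becomes ripe.

A process holds at most $K$ duels, because each winner has size at least $K^{j-1}$. At the moment it becomes ripe, its size is at most $5k\,m(v)$.

**Theorem 6.** *For large $W$, this strategy has the following properties.*

*(a) As long as $J$ has size at most $N$, the strategy is well defined, $J$ is open, and its known part has height at most $D_0$.*

*(b) As long as the player obeys the rule, $J$ has size at most $N/2$.*

*(c) Suppose the player obeys the rule and the game ends, after an interval of rounds $I$. Then $|J|\ge W^{1+\varepsilon}$, and $g(v_0,I)+\ell(v_0,I)\ge W^{1+\varepsilon}$ for every choice of $\pi$.*

We prove four claims. We use repeatedly that at most three useful moves end at any node.

**Claim 2.** *At any time of a duel, including its end, let $a$ be a child whose process is ripe, and let $b$ be the size of $T(v_i)\setminus T(a)$. Then $T(a)$ has size at most $5k\,m(a)+2Cb$.*

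*Proof.* Let $t$ be the current time, and assume that $T(a)$ has size at least $Cb$. Let $t'\le t$ be the first time at which the process was ripe and had size at least $Cb$, for this value of $b$. Its size at time $t'$ was at most $\max\{5k\,m(a),\,Cb+2k\}$.

At each time in $[t',t)$, conditions (D1) and (D2) held, so (D3) failed. Working backwards from $t-1$, we can therefore cover the rounds $t',\dots,t-1$ by disjoint windows. Each window has more than one useful move ending in $T(v_i)\setminus T(a)$ per $200$ rounds.

There are at most $3b$ such moves, so $t-t'\le600b$. The size has thus grown by at most $1200kb$ since time $t'$. The claim follows because $C\ge1202k$. ∎

**Claim 3.** *Statement (a) holds.*

*Proof.* A tail has more than $W^2>N$ nodes, so it is never exhausted. By induction on the level, every running process has a fresh node. Thus $v_{i+1}$ can always be chosen, and $J$ is open.

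Let $\delta_e$ be the largest height of the known subtree of a running process of size less than $C^e$, with $\delta_0=0$. In such a process, the losing side of each completed duel had size less than $C^{e-1}$, by (D2). So $v_{i+1}$ lies at most $1+\delta_{e-1}$ below $v_i$.

Every known node is some $v_i$, or lies in the tail, or became known in a process of the next lower level at a child of some $v_i$. Descending through at most $r$ levels gives

$$\delta_e\le\lceil2\log_2W\rceil+r(K+1)(1+\delta_{e-1}).$$

For $e=\lceil2/\varepsilon\rceil$ we have $N<C^e$ and $\delta_e=O((\log W)^e)\le D_0$. ∎

**Claim 4.** *Statement (b) holds.*

*Proof.* Set $M_0=5k$ and $M_j=5k(K^j+M_{j-1}+10CW)$. We show by induction that a process of level $j$ has size at most $M_j$ until it is ripe, and that $5k\,m(v)\le M_j$.

During a duel both children are open. By the rule, one of them has at most $W$ visited nodes in its subtree, hence size at most $2W+1$. By induction and Claim 2, the other has size at most $M_{j-1}+2C(2W+2)$. So the size of $T(v)$ is at most $K^j+M_{j-1}+10CW$ up to the start of the tail. This proves the induction step.

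Finally, $M_r=O\big((6k)^r(K^r+CW)\big)=O(W^{1+4\varepsilon})\le N/2$. ∎

**Claim 5.** *Consider a process of level $j$ at $v$, and an interval of rounds $I$ that contains the first visit to $v$. Suppose that the process is ripe at the end of $I$, and that the final subtree $T(v)$ consists of the nodes known at that time. Then, for every $\pi$,*

$$m(v)\le C\gamma^j\big(g(v,I)+\ell(v,I)\big).$$

*Proof.* Write $m,g,\ell$ for these three quantities. In the round in which $v$ is first visited, at most one move is both useful and ends in $T(v)$. There are at least two helpers, so $\ell\ge1$. This settles the case $j=0$.

Let $j\ge1$. All constants hidden in $O(\cdot)$ below are absolute. Suppose there are $q$ duels. Duel $i$ ends at time $t_i$ with winner $a_i$ and final value $b_i$. Put $b=\sum_ib_i$, and let $a_{q+1}=v_{q+1}$ be the root of the tail. The times $t_i$ cut $I$ into intervals $I_1,\dots,I_{q+1}$. Let $P_u$ be the interval of the $2|T(u)|-1$ indices at which $\pi$ is in $T(u)$.

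*Step 1: few moves are irregular.* Call a move of $I_i$ *regular* if it is useful and ends in $T(v_i)$.

We first show that $\ell(v,I_i)\ge kD$ for $i\le q$. This is clear if a move of $I_i$ is wasted. Otherwise only one helper enters $T(a_i)$, so $|I_i|\ge Cb_i/3$ by (D2). A second helper makes $|I_i|$ useful moves. At most $3b_i$ of them end in $T(v_i)$, and by (F3) at most $6D$ end in $T(v)\setminus T(v_i)$. At least $(C/3-3)b_i-6D\ge kD$ therefore end outside $T(v)$.

It follows that $qkD\le\ell$. If $I_i$ has $w_i$ wasted moves, then by (F3) it has at most $6D(w_i+k)$ useful moves ending in $T(v)\setminus T(v_i)$. Summing over $i$ shows that $I$ has $O(\ell)$ irregular moves.

*Step 2: the tour reaches the tail early.* Let $F$ be the set of indices of $P_v$ that precede $P_{v_{q+1}}$, and let $f=|F|$. Then $f\le2m\le|I_{q+1}|$.

At least $(f-1)/2$ ghosts have their index in $F$ at the end of $I$. They entered $T(v)$ during $I_{q+1}$ and have not reached the tail, so no regular move catches them. Hence

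$$f=O(g+\ell).\tag{3}$$

*Step 3: abandoned regions hold uncaught ghosts.* Call duel $i$ *normal* if $P_{a_i}$ comes after $P_{v_{i+1}}$. In that case let $Q_i$ be the set of indices strictly between these two intervals.

The set $O_i=T(v_i)\setminus(T(a_i)\cup T(v_{i+1}))$ has $b_i-1$ nodes. For a normal duel, $\pi(Q_i)\subseteq O_i$ and $|Q_i|\le2b_i$, and each node of $O_i$ occurs at an index in $F\cup Q_i$. For any other duel, all nodes of $T(a_i)$ occur in $F$, and there are at least $b_i$ of them. These node sets are disjoint, so

$$b\le q+f+\sum_{i\text{ normal}}|Q_i|.\tag{4}$$

For a normal duel, let $S_i$ be the set of ghosts whose index is in $Q_i$ at time $t_i$. Then $|S_i|\ge(|Q_i|-1)/2$. The sets $S_i$ are disjoint: for $i'>i$ the interval $Q_{i'}$ precedes $Q_i$, while the index of a ghost increases with time.

Suppose that a regular move in round $t$ catches a ghost of $S_i$. Regular moves after time $t_i$ end in $T(v_{i+1})$, which this ghost has already passed. So $t\le t_i$. The move does not end in $T(v_{i+1})$, since $v_{i+1}$ is fresh at time $t_i$. The index of the ghost at time $t$ is therefore in $F$ or in $Q_i$.

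The first case concerns at most $3f$ moves, over all $i$ together. In the second case, the move ends in $O_i$ during the last $2b_i$ rounds up to time $t_i$. By (D3), there are at most $b_i/100$ such moves. Consequently,

$$g\ \ge\sum_{i\text{ normal}}\frac{|Q_i|-1}{2}-\frac{3b}{100}-9f-O(\ell).$$

Together with (3), (4) and $q\le\ell$, this gives

$$b=O(g+\ell).\tag{5}$$

*Step 4: passing to the winners.* Let $E$ be the number of moves of $I_i$ that end outside $T(a_i)$, summed over $i\le q+1$. By Step 1 and (5), $E\le3b+O(\ell)=O(g+\ell)$. Also $\sum_i\ell(a_i,I_i)\le\ell+E$.

The number of ghosts relevant to a pair $(u,I')$ is within $1/2$ of $|I'|/2+|T(u)|-1$. The subtrees $T(a_i)$ are disjoint and avoid $v$, and the intervals $I_i$ partition $I$. So the counts for the pairs $(a_i,I_i)$ sum to at most the count for $(v,I)$.

A ghost caught in $T(v)$ during $I$ is caught in some $T(a_i)$ during $I_i$, or by one of the $E$ other moves. Hence $\sum_ig(a_i,I_i)\le g+3E$, and

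$$\sum_{i\le q}\big(g(a_i,I_i)+\ell(a_i,I_i)\big)=O(g+\ell).\tag{6}$$

The induction hypothesis applies to each pair $(a_i,I_i)$ with $i\le q$. By Claim 2, (5) and (6),

$$m\le\sum_{i\le q}\big(|T(a_i)|+b_i\big)\le5k\sum_{i\le q}m(a_i)+3Cb=O\big(kC\gamma^{j-1}(g+\ell)\big).$$

The claim follows when $\gamma$ is a large enough absolute multiple of $k$. ∎

*Proof of Theorem 6.* Only (c) remains. We have $|J|\ge m(v_0)\ge K^r\ge W^{1+3\varepsilon}$ and $C\gamma^r\le W^{2\varepsilon}$. Apply Claim 5 at $v_0$. ∎

### 3.1 Connection to exploration

*Proof of Lemma 5.* Give $x$ two children, and attach $B'$ at the one that the owner enters first. Let $v_0$ be the other child. From time $s=6N$, play the game at $v_0$ against the helpers of the shadow run.

Consider a time $t\le L$ of the game at which $J$ has size at most $N$. By Theorem 6(a), trimming $J$ gives an open job with at most $2N$ nodes and depth at most $D_0+1$. Lemma 3 then shows that the rule holds at time $t$, and that $t\le9N$. By Theorem 6(b), the size at time $t+1$ is at most $N/2+2k\le N$. By induction the rule always holds, and the game ends at a time $t_1\le9N$. Item 1 follows from Theorem 6(c).

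The tree $J$ is still open at time $t_1$. Lemma 3(a), applied to an unvisited leaf of $J$, shows that at most $W$ moves are wasted or end in $B'$. At most two useful moves of $I$ end at $x$, and by (F3) only $O(DW)$ end outside $X$. This proves item 2, and gives $\ell(v_0,I)=O(kDW)$.

By Theorem 6(c), $g(v_0,I)\ge W^{1+\varepsilon}-O(kDW)$ for every tour. The moves ending outside $J$ catch only $O(DW)$ further ghosts. Since $D$ is polylogarithmic in $W$, item 3 follows. ∎

## 4 Alternative settings

### 4.1 Trees of constant depth

Theorem 1 rules out an overhead polynomial in $D$. With large degrees, no function of $k$ and $D$ suffices.

**Theorem 7.** *Fix $k\ge3$. For all large $n$, every deterministic face-to-face algorithm has overhead at least $n^{1/3}/(500k^2)$ on some tree with at most $n$ nodes and depth at most $8$. This holds even if it is given $n$ and has a planner.*

*Proof.* Take $W=\lfloor n^{1/3}/(400k)\rfloor$, $\Delta=1000kW$, $L=4\Delta^2$, $H=3$ and $D=8$. Then (2) holds and $10kWL\le n$, so it suffices to refute (A).

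Let $X$ be the complete $\Delta$-ary tree of height $2$, and call the subtrees of the children of $x$ *stars*. Consider the shadow run with $s=3\Delta^2$. In the $30\Delta(W+1)$ rounds after time $s$, the helpers visit fewer than $\Delta^2$ nodes, so $X$ stays open. By Lemma 3(a), some $30\Delta$ consecutive rounds among them contain no wasted move.

During these rounds no helper enters or leaves $X$, since that would be a wasted move. By (F3), none can remain outside $X$. So each helper is in $X$ and reaches $x$ within $2\Delta+2$ rounds. It then tours fresh stars one after another, alone, taking $2\Delta+2$ rounds for each.

At all but $2W+2$ times of each such period, the helper is in an open star with more than $W$ visited nodes. Since $4W+4<2\Delta+2$, two helpers are in this situation at the same time. This contradicts Lemma 3(b). ∎

### 4.2 Two robots

The following folklore observation shows that the hypothesis $k\ge3$ is needed.

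**Proposition 8.** *Two deterministic face-to-face robots explore any tree with overhead at most $D$.*

*Proof.* The robots follow the left-to-right depth-first tour in opposite directions. After $|T|-1$ rounds they stand on the same node, and their combined map has no fresh node. They then return to the root. ∎

## 5 Algorithms with leading term $2n/k$

**Theorem 9.** *There is a deterministic face-to-face algorithm, using no planner and no prior information on the tree, with overhead $O(D\log\Delta\sqrt{n/k}+D^2\log^2\Delta)$ on every tree with $n$ nodes, depth $D$ and at most $\Delta$ children per node.*

**Theorem 10.** *There is a randomized face-to-face algorithm, using no planner, that is given a bound $n$ and always explores every tree with at most $n$ nodes. On each fixed such tree of depth $D$, its expected overhead is $O(k^2D^2\log^5n)$.*

**Surveys and trips.** Both algorithms have a parameter $\lambda\ge k$ and a working depth $d$, initially $1$. All nodes of depth less than $d$ have been visited. Between operations the robots gather at the root, merge their maps, and compute the set $U$ of open nodes of depth $d$. They stop if $U$ is empty.

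If $|U|<\lambda$, they make a *survey*. They visit the nodes of $U$, $k$ at a time, and increase $d$. Surveys take $O(D^2\lambda/k)$ rounds in total. They ensure that $|U|\le\lambda\Delta$, and that at most $\lambda D$ open nodes have depth less than $d$.

Otherwise the robots make a *trip* of some length $\tau$. The set $U$ is split into $k$ shares whose sizes differ by at most one. The *route* of a subset of $U$ is the depth-first tour of that subset, its ancestors, and those of its descendants that are open at the start of the trip. Each robot follows the route of its share. It turns back if its next downward move would prevent it from reaching the root within the $\tau$ rounds. It then waits there until the trip ends.

A downward move to a node of depth at least $d$ is of one of two kinds. Either the node ceases to be open in this trip, which happens once per node, or it lies on the path along which the robot turns back. So all moves made in trips are accounted for by $2|T|$, plus the following for each robot and trip:

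* **(i)** two moves for each downward move to a node of depth less than $d$;
* **(ii)** $2D+1$ moves if the robot turns back, since it then waits at most one round;
* **(iii)** at most $\tau$ waiting moves if it completes its route.

*Proof of Theorem 9.* Take $\lambda=k$, let the shares be consecutive in left-to-right order, and give the $j$-th trip length $j$.

An edge used by $c$ shares lies on the root path of the last node of $c-1$ of them. Hence (i) and (ii) cost $O(kD)$ per trip for the whole team.

A share contains at least $|U|/(2k)$ nodes. If $c$ robots complete their routes in a trip, then $|U|$ is multiplied by at most $e^{-c/(2k)}$. So there are at most $2k\log\Delta+k$ completions per working depth.

If an operation ends at time $\mathsf T$, at most $\sqrt{2\mathsf T}$ trips have been made, each of length at most $\sqrt{2\mathsf T}$. Therefore

$$\mathsf T\le\frac{2n}{k}+O\big(D\log\Delta\sqrt{\mathsf T}+D^2\big).$$

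Solving for $\mathsf T$ proves termination and the stated bound. ∎

*Proof of Theorem 10.* Take $\mu=\lceil\log_2(4n)\rceil$ and $\lambda=128k\mu$. Before each trip, order $U$ uniformly at random and cut it into shares. The first $\lfloor|U|/\lambda\rfloor$ nodes of the share of robot 1 form the *sample*. Robot 1 follows the route of the sample, and then that of the rest of its share. If it completes the route of the sample, the trip raises an *alarm*.

Trips are grouped into *series*, and a new series starts after each alarm or survey. Within a series, $\tau$ starts at $1$ and doubles after every $\mu$ trips.

An alarm is certain once $\tau\ge2n$. So $\tau<4n$, and a series has $O(\mu^2)$ trips. An alarm multiplies $|U|$ by at most $1-1/(2\lambda)$, so there are $O(\lambda\mu)$ series per working depth. In every execution there are thus $O(D\lambda\mu^3)$ trips.

Items (i) and (ii) cost $O(\lambda D)$ per robot and trip, and so does (iii) when $\tau<8\lambda D$. It remains to bound the expected cost of (iii) in longer trips. At the start of a trip, let $n_u$ be the number of open nodes of $T(u)$. Give $u\in U$ the *weight* $w_u=\min\{1,n_u/\tau\}$, and put $\sigma=\sum_{u\in U}w_u$.

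Suppose first that $\sigma>\lambda/32=4k\mu$. A robot completes its route only if its share $S$ has weight at most $1$. The share is a uniformly random subset of a fixed size, which is at least $|U|/(2k)$. By Markov's inequality, Maclaurin's inequality and the bound $e^{-w}\le1-w/2$ on $[0,1]$, completion has probability at most

$$e\cdot\mathbb E\prod_{u\in S}e^{-w_u}\le e\Big(1-\frac{\sigma}{2|U|}\Big)^{|S|}\le e^{1-\sigma/(4k)}\le e^{1-\mu}.$$

Now call a trip *risky* if $\tau\ge8\lambda D$ and $\sigma\le\lambda/32$. The $\mu$ trips before a risky trip belong to the same series and raise no alarm. Each has length $\tau'\in\{\tau/2,\tau\}$ and lowers $\sum_un_u$ by at most $k\tau$. Each therefore starts with $\tau'\ge4\lambda D$ and total weight $\sigma'\le2(\sigma+k\mu)\le\lambda/8$.

From any such starting state, the sample has expected weight at most $1/8$. With probability at least $1/2$ its weight is below $1/4$. Its route then has length at most $2\lambda D+\tau'/2\le\tau'$, and an alarm is raised. By successive conditioning, for each $j$, the probability that the $j$-th trip takes place and is risky is at most $2^{-\mu}$.

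For each robot and each $j$, the expected cost of (iii) is thus at most $8\lambda D+4n(e^{1-\mu}+2^{-\mu})=O(\lambda D)$. The expected overhead is $O(\lambda^2\mu^3D^2)=O(k^2D^2\log^5n)$. ∎

**Remark.** These results concern the additive overhead and give no new lower bound on the competitive ratio. Two questions remain open. At constant depth $D\ge8$, the deterministic exponent for $k\ge3$ is only located between $1/3$ and $1/2$. For randomized algorithms, we do not know whether the overhead must grow with $n$ at all when $k$ and $D$ are fixed.
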